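# Generalization Bounds for SGD under Every Ordering of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for stochastic gradient descent (SGD) assume that the order of the training points is chosen independently of the data. We determine how far they can be strengthened to hold for all orders at once. We consider $K$-smooth, possibly non-convex losses with values in $[0,1]$, in arbitrary dimension, and non-increasing learning rates $\alpha_t\le 1/K$. Let $n^*$ be the first time $n$ at which $\prod_{t>n}(1+K\alpha_t)\le\sqrt n$. For $m$ training points and any fixed number of epochs, the worst-case generalization error of the worst order is $\sqrt{\min(n^*,m)/m}$, up to a factor $O(\sqrt{\log m})$.

For one epoch with $K\alpha_t=\min(1,c/t)$ we obtain the exact order, $\Theta(m^{-1/(4c+2)}\sqrt{\log m})$. For every fixed $c>0$ this is polynomially larger than the error of a data-independent order. We also locate the threshold at which a recently proposed slower-than-$1/t$ schedule loses its polynomial rate. The lower bounds use explicit random-label problems that depend on $m$ and on the schedule.

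## 1 Introduction

The output of SGD depends on the order in which it visits the training set. The stability analysis of Hardt et al. (2016) runs SGD on two neighbouring training sets in the same order. This coupling is unavailable when the order is computed from the data, as it is in curricula, in gradient balancing (Lu et al., 2022) and in ordering attacks (Shumailov et al., 2021).

Our starting point is an asymmetry in *Data-Dependent Generalization Bounds for Neural Networks with ReLU* (Anonymous), which we cite as [A]. Its Training Lipschitz, Test Lipschitz and Training Smoothness constants are maxima over the iterates of **all** permutations of the training set ([A], Section 4.1). Its generalization bound concerns only the **average** permutation. This suggests a question: *if gradients and curvature are bounded for every order, does every order generalize?*

For bounded smooth losses the answer is yes up to a threshold on the learning rate, though with a slower rate of convergence. Let $P_n=\prod_{t>n}(1+K\alpha_t)$, which bounds the amplification of a perturbation made at step $n$. Assume a fixed number of epochs and non-increasing learning rates at most $1/K$. Known arguments bound the error of a data-independent order by a constant times the left-hand expression below. We prove that the worst-case error of the worst order equals the right-hand expression, capped at 1, up to a factor $O(\sqrt{\log m})$:

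$$\frac1{\sqrt m}+\min_{n\ge1}\frac{n+P_n}{m}\qquad\text{versus}\qquad\min_{n\ge1}\frac{\sqrt n+P_n}{\sqrt m}.$$

| Paper | Orders covered | Main restriction |
|---|---|---|
| Hardt et al. (2016); [A] | Uniformly random | Averaged over the order |
| Nikolakakis et al. (2023) | Data-independent | In expectation |
| London (2017) | Data-dependent distributions | Small divergence from a prior |
| Park et al. (2022) | All | Close to piecewise strongly convex |
| This paper | All, with lower bounds | Bounded smooth loss |

Table 1: Dimension-free generalization bounds for SGD and the orders they cover.

The results are organized as follows. All assume bounded smooth losses and learning rates as above.

- Section 4.1 gives a dimension-free, high-probability bound that holds for all orders simultaneously (Theorem 4.1).
- Section 4.2 constructs a problem on which moving selected points to the front of the training set causes overfitting (Theorem 4.2). For a fixed number of epochs the two bounds match up to $O(\sqrt{\log m})$ (Theorem 4.3).
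- Section 5.1 treats the rate $c/(Kt)$. The number of epochs for which every order is guaranteed to generalize is $m^{1/(2c)+o(1)}$.
- Section 5.2 treats the schedule of [A], which has a parameter $\kappa$. For polynomially many epochs, data-independent orders have polynomially small error when $\kappa<1$. All orders are guaranteed to have it exactly when $\kappa<1/2$.

## 2 Related Work

The stability method of Bousquet & Elisseeff (2002) was applied to non-convex SGD by Hardt et al. (2016). Nikolakakis et al. (2023) extended it to arbitrary data-independent batch schedules. Y. Zhang et al. (2022) proved lower bounds on the stability of SGD. These do not by themselves bound generalization error from below. London (2017) allows data-dependent sampling at a cost measured by the divergence from a prior. With a uniform prior, that cost makes the bound vacuous for an order determined by the data.

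The closest work is Park et al. (2022); see also Sachs et al. (2023). They cover the set of all reachable iterates by short runs of SGD, and we borrow this plan. Their runs are short because contraction erases the early steps. For general smooth losses their bound grows with the dimension. Here the dynamics may expand, so we shorten a run by randomly deleting steps and enlarging the remaining ones. This adapts Maurey's empirical method (Pisier, 1981). We combine it with sample compression (Littlestone & Warmuth, 1986) and chaining (Dudley, 1967).

Our lower bound attaches different predictors to exponentially many separated directions, an idea of Feldman (2016). Steering a gradient method toward an overfitting direction appears in Amir et al. (2021) and Livni (2024), for non-smooth convex losses. In our construction the loss is smooth and the order does the steering. Amplification by negative curvature is the mechanism behind the non-convex stability bounds above.

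## 3 Data Order and Generalization

### 3.1 Terminology

Let $S=(z_1,\dots,z_m)\sim D^m$ with $m\ge2$. For a measurable loss $f$, the generalization error of $w$ is

$$G_S(w)=\mathrm E_{z\sim D}f(w,z)-\frac1m\sum_{i=1}^m f(w,z_i).$$

SGD runs for $\tau$ epochs, that is, $N=\tau m$ steps:

$$w_t=\Pi_W\big(w_{t-1}-\alpha_t\nabla f(w_{t-1},z_{i_t})\big).$$

Here $\Pi_W$ is the projection onto a closed convex set $W\subseteq\mathbb R^p$. An *order* is a sequence $(i_1,\dots,i_N)$ formed by concatenating $\tau$ permutations of $[m]$. We make two assumptions.

**A1.** For every $z$, on $W$ the function $f(\cdot,z)$ takes values in $[0,1]$, and its gradient is $K$-Lipschitz with norm at most $L$.

**A2.** The point $w_0\in W$ and the rates $1/K\ge\alpha_1\ge\dots\ge\alpha_N>0$ are fixed before $S$ is drawn.

An independent random initialization is handled by conditioning on it. If $W=\mathbb R^p$ we may take $L=\sqrt K$, because the values of $f$ at $w\pm\nabla f(w,z)/K$ differ by at least $\|\nabla f(w,z)\|^2/K$.

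### 3.2 The Worst Order and the Critical Time

**Definition 3.1 (Worst-order error).** Given $m$, $\tau$, $K$ and the learning rates, let

$$\Gamma=\sup\ \mathrm E_S\Big[\max_{\text{orders}}|G_S(w_N)|\Big].$$

The supremum is over all $p$, $D$, $w_0$ and $f$ satisfying A1 with $W=\mathbb R^p$.

**Definition 3.2 (Critical time).** Let $P_n=\prod_{t=n+1}^N(1+K\alpha_t)$, with $P_n=1$ for $n\ge N$. The *critical time* is

$$n^*=\min\{n\ge1:P_n\le\sqrt n\}.$$

Since $P_n$ is non-increasing, $\sqrt{n^*}$ is within an absolute constant factor of $\min_{n\ge1}(\sqrt n+P_n)$.

### 3.3 The Data-Independent Benchmark

**Proposition 3.3.** *Under A1 and A2, an order chosen independently of $S$ satisfies*

$$\mathrm E|G_S(w_N)|\le\frac1{\sqrt m}+\frac4m\min_{n\ge1}\Big(n+\frac{2L^2}KP_n\Big).$$

This combines known arguments and serves only for comparison. The proof is in Appendix A.

## 4 Generalization of SGD under Every Order

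### 4.1 The Upper Bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Under A1 and A2, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, every sequence $(i_1,\dots,i_N)\in[m]^N$ satisfies*

$$|G_S(w_N)|\le C\Big(1+\frac{L^2}K\Big)\sqrt{\frac{n^*\log N+\log(1/\delta)}m}.$$

The sequence may repeat or omit points. The theorem therefore also covers data-dependent pruning and resampling.

*Proof outline.* Every run can be imitated to accuracy $O(P_k/\sqrt k)$ by a run of $6k$ steps. A short run depends on few training points, so a union bound applies. We chain over $k=n^*,2n^*,4n^*,\dots$. Chaining the tangent planes of the loss makes the resulting series geometric. The complete proof is in Appendix B.

### 4.2 The Lower Bound: Random Labels

**Theorem 4.2.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\tau\ge1$, let the learning rates satisfy A2, and suppose that integers $n,h$ satisfy*

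$$C_0\le n\le h\le m/C_0,\qquad P_n\ge\sqrt n,\qquad P_n\ge C_0P_h.\tag{1}$$

*Then there are a finitely supported $D$ and a $K$-smooth loss on $\mathbb R^p$, with $p\le m$ and values in $[0,1]$, such that the following holds with probability at least $0.9$ over $S$. For some permutation, used in every epoch, SGD started at $0$ satisfies*

$$G_S(w_N)\ge c_0\sqrt{\frac{n\log(m/h)}m}.$$

*This permutation moves $h$ points to the front and leaves the others in their original order.*

*Proof outline.* Labels are random, as in C. Zhang et al. (2017). The best table of labels for the training set is encoded as a direction in parameter space. The first $h$ points are chosen so that their gradients write this direction into the iterate. Negative curvature amplifies it until the iterate enters a cone on which the model predicts according to the table. The complete proof is in Appendix C.

**Theorem 4.3.** *Let the learning rates satisfy A2, and put $\bar n=\min(n^*,m)$. Then*

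$$c_\tau\sqrt{\frac{\bar n}m}\le\Gamma\le C'\sqrt{\frac{\bar n\log N}m},$$

*where $C'$ is absolute and $c_\tau>0$ depends only on $\tau$.*

*Proof.* For the upper bound, integrate the tail in Theorem 4.1 and use $\Gamma\le1$.

For the lower bound, take $h=\lfloor m/C_0\rfloor$ and $n=\min(n^*-1,\lfloor h/2\rfloor)$. Suppose first that $n\ge C_0^{8C_0\tau}$. We have $P_n>\sqrt n$ because $n<n^*$. Since the rates are non-increasing,

$$\log\frac{P_n}{P_h}\ge\frac{h-n}{N-n}\log P_n\ge\frac{\log n}{8C_0\tau}\ge\log C_0.$$

Thus (1) holds. As $n\ge\bar n/(8C_0)$, Theorem 4.2 gives the claim.

Otherwise $\bar n$ is bounded in terms of $\tau$. The loss $f(w,z)=z$, with $z$ a fair bit, then gives the required $\Omega(m^{-1/2})$. ∎

## 5 Learning Rates at and beyond $1/t$

In this section $m\to\infty$, and implicit constants may depend on the parameters declared fixed.

### 5.1 The Rate $1/t$

**Corollary 5.1.** *Fix $c>0$ and let $K\alpha_t=\min(1,c/t)$.*

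*(a) If $\tau\le m^\theta$ for a fixed $\theta<1/(2c)$, then*

$$\Gamma=\Theta\Big(\tau^{\frac c{2c+1}}\,m^{-\frac1{4c+2}}\sqrt{\log m}\Big).$$

*(b) If $\tau\ge m^{1/(2c)}$, then $\Gamma=\Theta(1)$.*

*Proof.* Uniformly in $1\le n\le N$, we have $P_n=\Theta((N/n)^c)$. Hence $n^*=\Theta(N^{2c/(2c+1)})$, and Theorem 4.3 gives the upper bound in (a).

Choose an integer $H=H(c)$ such that $P_n\ge C_0P_{Hn}$ whenever $Hn\le N$. Apply Theorem 4.2 with $n=\min(n^*-1,\lfloor m/(C_0H)\rfloor)$ and $h=Hn$. In case (a), $n^*\le m^{1-\Omega(1)}$, so $n=n^*-1$ and $\log(m/h)=\Omega(\log m)$. In case (b), $n=\Omega(m)$. ∎

In particular, the logarithm in Theorem 4.1 cannot be removed. For data-independent orders, Proposition 3.3 gives $O(m^{-1/2}+m^{-1/(1+c)})$ after one epoch, and vanishing error for $o(m^{1/c})$ epochs.

### 5.2 Slower Rates

The schedule of [A] is $\alpha_t=\alpha_0t^{\rho-1}$ with $\rho=\log\log m/\log N$. Its governing parameter is $\kappa=\alpha_0K/\rho$.

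**Corollary 5.2.** *Use this schedule with $\kappa>0$ fixed, and fix $\theta>0$.*

*(a) If $\tau\le m^\theta$, then $\Gamma=m^{\min(\kappa,1/2)-1/2+o(1)}$.*

*(b) If $\kappa>1/2$ and $\tau\le(\log m)^\theta$, then*

$$\Gamma=\exp\left(-\Big(\frac12\log\frac{2\kappa}{2\kappa-1}+o(1)\Big)\frac{\log m}{\log\log m}\right).$$

*Proof.* A2 holds for large $m$. We have $N^\rho=\log m$ and $\sum_t(K\alpha_t)^2=O(1)$. Comparing the sum with an integral gives, uniformly in $1\le n\le N$,

$$\log P_n=\kappa(\log m-n^\rho)+O(1).\tag{2}$$

Put $h=\lfloor m/C_0\rfloor$.

(a) By (2), $n^*=O(m^{2\kappa})$. Together with $\Gamma\le1$, this gives the upper bound. For the lower bound, fix $0<r<\min(2\kappa,1)$ and take $n=\lfloor m^r\rfloor$. Then $n^\rho\le(\log m)^r$, so $P_n=m^{\kappa-o(1)}\ge\sqrt n$. Also $h^\rho-n^\rho\ge\rho\log(h/n)\to\infty$, so $P_n/P_h\to\infty$. Theorem 4.2 gives $\Gamma=\Omega(m^{(r-1)/2})$. Let $r$ increase to $\min(2\kappa,1)$.

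(b) For fixed $r>0$ put $n_r=\lceil Ne^{-r/\rho}\rceil$. Then

$$\frac{n_r}m=\exp\Big(-\frac{(r+o(1))\log m}{\log\log m}\Big),\qquad P_{n_r}=m^{\kappa(1-e^{-r})+o(1)},\qquad P_h=m^{o(1)}.$$

The equation $\kappa(1-e^{-r})=1/2$ has the solution $r^*=\log\frac{2\kappa}{2\kappa-1}$. For $r<r^*$ we get $n^*\le n_r$ and apply the upper bound. For $r>r^*$ the pair $(n_r,h)$ satisfies (1) and we apply Theorem 4.2. Let $r\to r^*$ from each side. ∎

By (2) and Proposition 3.3, data-independent orders have error $O(m^{-1/2}+m^{\kappa-1})$. For $\kappa<1$ this is essentially the rate stated in Corollary 4.4 of [A]. Our examples satisfy that corollary's Lipschitz and smoothness hypotheses, with constants independent of $m$. Its rate therefore extends to all permutations for **no** fixed $\kappa\in(0,1)$, and a slower polynomial rate survives exactly when $\kappa<1/2$.

**Corollary 5.3.** *We have $\Gamma=\Theta(1)$ in each of the following cases.*

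*(a) $K\alpha_t=\min(1,ct^{-\gamma})$, with $c>0$ and $0\le\gamma<1$ fixed and $\tau$ arbitrary.*

*(b) $\tau=1$ and $K\alpha_t=\kappa(\log m)/m$, with $\kappa>1/2$ fixed.*

*Proof.* (a) Take $h=\lfloor m/C_0\rfloor$ and $n=\lfloor h/2\rfloor$. Then $P_n\ge P_n/P_h=\exp(\Omega(m^{1-\gamma}))$, so Theorem 4.2 applies.

(b) Here $P_n=(1+o(1))m^{\kappa(1-n/m)}$, so $n^*=\Omega(m)$ and Theorem 4.3 applies. ∎

For example, take $\kappa=0.51$ in (b). Every data-independent order has expected error $O(m^{-0.49})$, while the worst order can have constant error.

### 5.3 Discussion on the Scope of the Results

- *Neural networks.* Theorem 4.1 applies to smooth networks trained by projected SGD whenever A1 holds on a convex set of weights, such as a set defined by spectral-norm bounds. It does not apply to ReLU networks, whose gradients jump. Our lower-bound losses are not standard networks. They limit what can be deduced from Lipschitz and smoothness constants.
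- *Worst-case instances.* The instance depends on $m$ and on the schedule, its dimension grows with $m$, and it starts at $0$. We make no claim that a particular practical curriculum overfits.
- *Many short epochs.* The lower constant in Theorem 4.3 depends on $\tau$. For growing $\tau$ we determine the rate for the schedules above, but not for every schedule.

## 6 Conclusion

Bounded curvature gives a dimension-free guarantee for all orderings of the training set. For a fixed number of epochs, the critical time determines this guarantee up to $O(\sqrt{\log m})$. For the rate $c/(Kt)$ it does so up to constants. It remains open to find the exact logarithmic factor for every schedule, and to treat arbitrary schedules with many short epochs.

## References

I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[A] Anonymous. Data-dependent generalization bounds for neural networks with ReLU. Manuscript under double-blind review.

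S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.

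B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. NeurIPS, 2017.

Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.

K. Nikolakakis, A. Karbasi, D. Kalogerias. Select without fear: almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. arXiv:2209.08951, 2022.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna, U. Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501, 2023.

I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

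Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: tightness analysis and improved bounds. UAI, 2022.

## A Conventions and the Benchmark

Replacing $f(w,z)$ by $f(w/\sqrt K,z)$, $W$ by $\sqrt K\,W$, and $\alpha_t$ by $K\alpha_t$ multiplies the iterates by $\sqrt K$ and divides $L$ by $\sqrt K$. We therefore take $K=1$ in all proofs. Define

$$\mu_t=\alpha_tP_t=P_{t-1}-P_t.$$

The $\mu_t$ are positive and non-increasing, and $\sum_{t>n}\mu_t=P_n-1$.

We use the bounded differences inequalities (Boucheron et al., 2013, Chapters 3 and 6). Suppose a function $X$ of at most $m$ independent variables changes by at most $2b$ when one variable changes. Then $\operatorname{Var}X\le mb^2$, and $\Pr(X>\mathrm EX+b\sqrt{2m\ell})\le e^{-\ell}$ for every $\ell>0$.

*Proof of Proposition 3.3.* We combine the recursion of Hardt et al. (2016) with the second-moment argument of Feldman & Vondrák (2018), in the form used by Bousquet et al. (2020).

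Condition on the order and replace $z_i$. The distance $\Delta_t$ between the two runs satisfies

$$\Delta_t\le(1+\alpha_t)\Delta_{t-1}+2L\alpha_t\mathbf 1[i_t=i].$$

So the final loss at any point changes by at most $\beta_i=\min(1,2L^2\sum_{t:i_t=i}\mu_t)$. At most $n$ indices occur in the first $n$ steps, so $\Sigma:=\sum_i\beta_i\le n+2L^2P_n$.

Let $w^i$ be the output when $z_i$ is replaced by an independent copy $z_i'$. Put

$$g_i=\mathrm E_{z_i'}\big[\mathrm E_zf(w^i,z)-f(w^i,z_i)\big].$$

Then $|g_i|\le1$ and $|mG_S(w_N)-\sum_ig_i|\le2\Sigma$. Write $\mathrm E_i$ for integration over $z_i$. Since $\mathrm E_ig_i=0$, for $i\ne j$ we have

$$\mathrm E[g_ig_j]=\mathrm E\big[(g_i-\mathrm E_jg_i)(g_j-\mathrm E_ig_j)\big]\le4\beta_i\beta_j.$$

Hence $\mathrm E|\sum_ig_i|\le\sqrt{m+4\Sigma^2}\le\sqrt m+2\Sigma$, and the claim follows. ∎

## B The Upper Bound Proved

We may assume $L\ge1$.

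**Lemma B.1 (Short runs).** *For each integer $k\ge1$ there are rates $\tilde\alpha_1,\dots,\tilde\alpha_N$, depending only on $k$ and the schedule, with the following property. For every $S$ and every index sequence, there is a set $T\subseteq[N]$ with $|T|\le6k$ such that performing only the steps in $T$, with rates $\tilde\alpha_t$, ends within $2LP_k/\sqrt k$ of $w_N$. If $2k\ge N$, this run can be taken to end at $w_N$.*

*Proof.* If $2k\ge N$, keep the original run. Otherwise put $\nu_t=1$ for $t\le2k$, and $\nu_t=k\mu_t/P_k$ for $t>2k$. For $t>2k$, monotonicity gives $k\mu_t\le\sum_{s=k+1}^{2k}\mu_s\le P_k$, so $\nu_t\le1$. Also $\sum_t\nu_t\le3k$.

Set $\tilde\alpha_t=\alpha_t/\nu_t$, and include each $t$ in $T$ independently with probability $\nu_t$. Let $v_t$ be the resulting iterates. Then $v_t=w_t$ for $t\le2k$.

Given $v_{t-1}$, the increment before projection has mean $-\alpha_t\nabla f(v_{t-1},z_{i_t})$ and variance at most $\alpha_t^2L^2/\nu_t$. The map $v\mapsto v-\alpha_t\nabla f(v,z_{i_t})$ is $(1+\alpha_t)$-Lipschitz on $W$, and projection is non-expansive. Therefore

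$$\mathrm E\|v_t-w_t\|^2\le(1+\alpha_t)^2\,\mathrm E\|v_{t-1}-w_{t-1}\|^2+\alpha_t^2L^2/\nu_t.$$

Unrolling from $t=2k$ gives

$$\mathrm E\|v_N-w_N\|^2\le L^2\sum_{t>2k}\frac{\mu_t^2}{\nu_t}=\frac{L^2P_k}k\sum_{t>2k}\mu_t\le\frac{L^2P_k^2}k.$$

By Markov's inequality, the size bound fails with probability at most $1/2$ and the distance bound with probability at most $1/4$. Some $T$ satisfies both. ∎

For a function $g$ of $z$ with values in a Euclidean space, write $\mathcal D(g)=\mathrm E_zg(z)-\frac1m\sum_ig(z_i)$.

**Lemma B.2.** *Fix $I\subseteq[m]$. Suppose $g$ depends on $S$ only through $(z_i)_{i\in I}$, and $\|g\|\le b$ everywhere. Then with probability at least $1-e^{-\ell}$,*

$$\|\mathcal D(g)\|\le\frac b{\sqrt m}\Big(2\sqrt{|I|}+1+\sqrt{2\ell}\Big).$$

*Proof.* Condition on $(z_i)_{i\in I}$. The terms with $i\in I$ contribute at most $2b|I|\le2b\sqrt{|I|m}$ to $\|m\mathcal D(g)\|$. The other terms are independent and centered, so the norm of their sum has mean at most $b\sqrt m$. Changing one point changes this norm by at most $2b$. Apply the bounded differences inequality. ∎

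*Proof of Theorem 4.1.* Let $k_j=2^jn^*$, and let $J$ be the least $j\ge0$ with $2k_j\ge N$.

**Descriptions.** A *level-$j$ description* is a list of at most $6k_j$ pairs $(t,i)\in[N]\times[m]$ with increasing times. It defines a point $u_j\in W$: start at $w_0$, and for each pair take a step on $z_i$ with the rate $\tilde\alpha_t$ that Lemma B.1 gives for $k_j$. This point depends only on the training points named in the list. There are at most $(Nm+1)^{6k_j}$ descriptions.

For a level-0 description define $Q_0(z)=f(u_0,z)$ and $H_0(z)=\nabla f(u_0,z)$. For a pair of descriptions at levels $j-1$ and $j$ define

$$Q_j(z)=f(u_j,z)-f(u_{j-1},z)-\langle\nabla f(u_{j-1},z),u_j-u_{j-1}\rangle,$$

$$H_j(z)=\nabla f(u_j,z)-\nabla f(u_{j-1},z).$$

If $\|u_j-u_{j-1}\|>5L2^{-j/2}$, set both to zero instead. By A1, for all $j\ge0$,

$$|Q_j|\le13L^22^{-j},\qquad\|H_j\|\le5L2^{-j/2}.$$

**Union bound.** At level $j$ there are at most $(Nm+1)^{9k_j}$ choices of $(Q_j,H_j)$, each involving at most $9k_j$ training points. Apply Lemma B.2 to all of them with

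$$\ell_j=9k_j\log(Nm+1)+\log(2^{j+2}/\delta).$$

The total failure probability is at most $\sum_j2\delta/2^{j+2}\le\delta$. Put $\varepsilon=\sqrt{(n^*\log N+\log(1/\delta))/m}$. Outside the failure event, for an absolute constant $C_1$ and all choices,

$$|\mathcal D(Q_j)|\le C_1L^22^{-j/2}\varepsilon,\qquad\|\mathcal D(H_j)\|\le C_1L\varepsilon.\tag{3}$$

**Chaining.** Take any index sequence. Since $P_{k_j}\le P_{n^*}\le\sqrt{n^*}$, Lemma B.1 supplies descriptions with

$$\|u_j-w_N\|\le2L2^{-j/2},\qquad u_J=w_N.$$

Consecutive points are within $5L2^{-j/2}$, so none of the corresponding $Q_j,H_j$ was set to zero. Telescoping the values $f(u_j,z)+\langle\nabla f(u_j,z),w_N-u_j\rangle$ gives

$$f(w_N,z)=\sum_{j=0}^J\Big(Q_j(z)+\langle H_j(z),w_N-u_j\rangle\Big).$$

Apply the linear map $\mathcal D$, and use (3) and Cauchy–Schwarz:

$$|G_S(w_N)|\le3C_1L^2\varepsilon\sum_{j\ge0}2^{-j/2}.$$

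Undoing the normalization proves the theorem. ∎

## C The Lower Bound Proved

For $w\ne0$ write $\hat w=w/\|w\|$. We will use $\|\hat v-\hat w\|\le2\|v-w\|/\|w\|$.

### C.1 The Instance

Absolute constants $A$, $\lambda=1/(100A)$ and $\epsilon=\lambda/500$ are specified below. The constant $C_0$ is then taken sufficiently large in terms of $\epsilon$. Put

$$d=\lfloor\epsilon^2n\rfloor,\qquad q=\lfloor\epsilon m/h\rfloor,\qquad B=\Big\lfloor\frac d4\log_2q\Big\rfloor,\qquad p=dq.$$

By (1), for large $C_0$ we have $d\ge\max(1000,\epsilon^2n/2)$ and $q\ge\max(16,\sqrt{m/h})$. Consequently

$$1000\le B\le p\le m,\qquad B\ge\frac{\epsilon^2}{32}\,n\log(m/h).\tag{4}$$

**Directions.** At most $2^dq^{d/2}$ words in $[q]^d$ agree with a given word in more than $d/2$ positions. Greedy selection therefore gives at least $(q/4)^{d/2}\ge2^B$ words, any two of which agree in at most $d/2$ positions. Index $2^B$ of them as $u^b$, for $b\in\{\pm1\}^B$.

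Let $e_{j,s}$, for $j\in[d]$ and $s\in[q]$, be the standard basis of $\mathbb R^p$. The unit vectors

$$v_b=d^{-1/2}\sum_{j=1}^de_{j,u^b_j}$$

are at pairwise distance at least 1.

**Data.** A point $z=(x,y,k,j,s)$ is uniform on $[B]\times\{\pm1\}\times[2h]\times[d]\times[q]$, and $y$ is its label. Define

$$a_z=\theta_ke_{j,s},\qquad\theta_k=\begin{cases}\min(1,\mu_n/\mu_k)&k\le h,\\0&k>h.\end{cases}$$

Points with $k>h$ are called *neutral*.

**Loss.** Let $\phi(r)$ equal $r$ on $[0,1]$, $1$ on $[1,3]$, $(5-r)/2$ on $[3,5]$, and $0$ afterwards. Put $\Phi(r)=\int_r^\infty\phi$, which lies in $[0,7/2]$.

Fix $C^\infty$ functions $\chi,\psi:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$;
- $\psi=1$ on $(-\infty,1/9]$ and $\psi=0$ on $[1/5,\infty)$.

Define

$$U(w,z)=(1-\chi(\|w\|))\langle a_z,w\rangle+\chi(\|w\|)\,y\sum_bb_x\,\psi(\|\hat w-v_b\|^2),$$

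$$F(w,z)=\Phi(\|w\|)-\lambda U(w,z).$$

The second term of $U$ is taken to be zero at $w=0$.

Because $2/\sqrt5<1$, near any nonzero point at most one summand over $b$ is nonzero. On $\|w\|\ge1$, the first two derivatives of $\|w\|$ and of $\hat w$ have operator norms bounded by absolute constants. Also $\|a_z\|\le1$, and the first term of $U$ vanishes for $\|w\|\ge3$. Hence $|U|$, $\|\nabla U\|$ and $\|\nabla^2U\|$ are bounded by a constant $A\ge1$ that depends only on $\chi$ and $\psi$. This specifies $A$.

The gradient of $\Phi(\|w\|)$ is $-\phi(\|w\|)\hat w$, which is Lipschitz. Away from three spheres, the Hessian has eigenvalues $-\phi'(r)$ and $-\phi(r)/r$, where $r=\|w\|$. Their magnitudes are at most 1 everywhere and at most $1/2$ for $r\ge2$. The function $\lambda U$ is linear for $r<2$ and has Hessian norm at most $1/100$ elsewhere. Thus $F$ is 1-smooth.

Since $F+1/4\in[0,4]$, the loss

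$$f(w,z)=\tfrac14\big(F(2w,z)+\tfrac14\big)$$

is 1-smooth with values in $[0,1]$. Doubling the iterates of SGD on $f$ gives the iterates of SGD on $F$ with the same rates. We analyze $F$ and divide the generalization error by 4 at the end.

### C.2 Amplification

Given an order, let $a_t$ be the vector $a_z$ of the point used at step $t$. Put $Y=\sum_{t=1}^N\mu_ta_t$.

**Lemma C.1.** *Suppose $\lambda\|Y\|\ge3e^4$ and $\|\hat Y-v_b\|\le1/10$. Then SGD on $F$, started at $0$, satisfies*

$$F(w_N,z)=\Phi(\|w_N\|)-\lambda yb_x\qquad\text{for every }z.$$

*Proof.* **Inside the unit ball.** If $\|w_{t-1}\|\le1$, then $w_t=(1+\alpha_t)w_{t-1}+\lambda\alpha_ta_t$. Up to and including the first exit from the ball, we therefore have

$$P_tw_t=\lambda\sum_{s\le t}\mu_sa_s.$$

An exit occurs, since otherwise $w_N=\lambda Y$ would have norm greater than 1. At the exit time $t_0$,

$$1<\|w_{t_0}\|\le2+\lambda,\qquad\Big\|\frac{\lambda Y}{P_{t_0}}-w_{t_0}\Big\|\le\frac\lambda{P_{t_0}}\sum_{t>t_0}\mu_t\le\lambda.$$

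It follows that $\|\hat w_{t_0}-\hat Y\|\le2\lambda$ and $P_{t_0}\ge\lambda\|Y\|/3\ge e^4$. In particular, $\sum_{t>t_0}\alpha_t\ge\log P_{t_0}\ge4$.

**Between radii 1 and 3.** Here $w_t$ is within $\lambda A\alpha_t=\alpha_t/100$ of $(\|w_{t-1}\|+\alpha_t)\hat w_{t-1}$. Each step increases the norm by at least $\alpha_t/2$ and changes the direction by at most $\alpha_t/50$. The norm therefore first becomes at least 3 at some time $t_1\le N$. The rates strictly between $t_0$ and $t_1$ sum to at most 4, so $\sum_{t_0<t\le t_1}\alpha_t\le5$. Hence

$$\|\hat w_{t_1}-v_b\|\le\frac1{10}+2\lambda+\frac1{10}<\frac13.$$

**Beyond radius 3.** If $\|w\|\ge3$ and $\|\hat w-v_b\|<1/3$, then $U(w,z)=yb_x$ and $\nabla U(w,z)=0$. A step adds a non-negative multiple of $\hat w$, so the iterates stay in this region. ∎

### C.3 Steering by the Order

**Lemma C.2.** *Fix $b$. With probability at least $0.99$ over $(k_i,j_i,s_i)_{i\le m}$, some permutation of the form described in Theorem 4.2 satisfies the hypotheses of Lemma C.1.*

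*Proof.* Call point $i$ *matching* if $s_i=u^b_{j_i}$. Let $E$ be the event that at least $h$ points are neutral. Since $h\le m/4$, Hoeffding's inequality gives $\Pr(E^c)\le e^{-m/8}$.

On $E$, fill the positions $t=1,\dots,h$ as follows. If some matching point has $k_i=t$, use the first such point. Otherwise call $t$ *missing* and use the first unused neutral point. Append the remaining points in their original order, and use this permutation in every epoch.

The event $E$, the permutation and the missing set are determined by the $k_i$ and the matching indicators. Call this information $\mathcal G$. The probability of matching is $1/q$ for every value of $j_i$, so the $j_i$ are independent of $\mathcal G$. Let $J_l$ be the $j$-coordinate of the point in position $l$. Given $\mathcal G$, on $E$, the variables $J_1,\dots,J_m$ are independent and uniform on $[d]$.

**Weights.** For $t\le h$ put $\omega_t=\theta_t\mu_t=\min(\mu_t,\mu_n)$. Their sum is

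$$M=n\mu_n+P_n-P_h\ge\max(n\mu_n,P_n/2).$$

For $l\in[m]$, let $\Delta_l$ be the sum of $\mu_t$ over $h<t\le N$ with $t\equiv l\pmod m$. The first term of this sum is at most $\mu_n$. Each later term is at most the average of the $m$ weights ending at it, and these windows are disjoint and lie after $h$. Thus

$$\Delta_l\le\mu_n+\frac{P_h}m\le\frac{2M}n,\qquad\sum_l\Delta_l\le P_h\le\frac{2M}{C_0}.$$

Now $Y=Y^{\rm ideal}-Y^{\rm miss}+Y^{\rm tail}$, where

$$Y^{\rm ideal}=\sum_{t\le h}\omega_te_{J_t,u^b_{J_t}},\qquad Y^{\rm miss}=\sum_{t\text{ missing}}\omega_te_{J_t,u^b_{J_t}},\qquad Y^{\rm tail}=\sum_{l=1}^m\Delta_la_l.$$

**Estimates.** Consider $\mathcal G$-measurable weights $0\le c_l\le2M/n$ with sum at most $M$. Put $V(c)=\sum_lc_le_{J_l}\in\mathbb R^d$. Given $\mathcal G$, every coordinate of $V(c)$ has mean $\sum_lc_l/d$. The total variance is at most $\sum_lc_l^2\le2M^2/n$. With $\sigma=M/\sqrt d$, the expected distance of $V(c)$ from its mean is therefore at most $M\sqrt{2/n}\le\sqrt2\,\epsilon\sigma$.

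We apply this three times.

- $Y^{\rm ideal}$ is an isometric copy of $V(\omega)$, and its conditional mean is $\sigma v_b$.
- $Y^{\rm miss}$ is an isometric copy of $V(c)$, where $c$ is $\omega$ restricted to the missing positions. The norm of its conditional mean is the total missing weight divided by $\sqrt d$. A position is missing with probability at most $(1-\frac1{2hq})^m\le2hq/m\le2\epsilon$. So this norm has expectation at most $2\epsilon\sigma$.
- $\|Y^{\rm tail}\|\le\|V(\Delta)\|$, because $0\le\theta_k\le1$ and merging non-negative coordinates cannot decrease the norm. The mean of $V(\Delta)$ has norm at most $2\sigma/C_0$.

For $C_0\ge3/\epsilon$ these estimates give

$$\mathrm E\big[\|Y-\sigma v_b\|\,\mathbf 1_E\big]\le\big(3\sqrt2\,\epsilon+2\epsilon+2/C_0\big)\sigma\le7\epsilon\sigma.$$

By Markov's inequality, with probability at least $1-e^{-m/8}-140\epsilon\ge0.99$, the event $E$ holds and $\|Y-\sigma v_b\|\le\sigma/20$. In that case $\|\hat Y-v_b\|\le1/10$. Finally,

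$$\sigma\ge\frac{P_n}{2\epsilon\sqrt n}\ge\frac1{2\epsilon},$$

so $\lambda\|Y\|\ge0.95\cdot250>3e^4$. ∎

### C.4 Proof of Theorem 4.2

For $x\in[B]$ put $X_x=\sum_{i:x_i=x}y_i$. Let $b_x$ be its sign, with ties broken as $+1$.

The table $b$ depends only on the pairs $(x_i,y_i)$, which are independent of the other coordinates. We may therefore condition on these pairs and apply Lemma C.2. With probability at least $0.99$, Lemma C.1 applies to the resulting order. A fresh point satisfies $\mathrm E[yb_x]=0$, so the generalization error for $f$ is then

$$G_S(w_N)=\frac\lambda{4m}\sum_{i=1}^my_ib_{x_i}=\frac\lambda{4m}\sum_{x=1}^B|X_x|.$$

Let $v=m/B\ge1$. We have $\mathrm EX_x^2=v$ and $\mathrm EX_x^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$\mathrm E|X_x|\ge\frac{(\mathrm EX_x^2)^{3/2}}{(\mathrm EX_x^4)^{1/2}}\ge\frac{\sqrt v}2.$$

Thus $\sum_x|X_x|$ has mean at least $\sqrt{Bm}/2$. Changing one training point changes this sum by at most 2, so its variance is at most $m$. By Chebyshev's inequality, it is at least $\sqrt{Bm}/4$ except with probability $16/B\le0.016$.

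With probability at least $0.9$ both events hold, and

$$G_S(w_N)\ge\frac\lambda{16}\sqrt{\frac Bm}.$$

The bound on $B$ in (4) completes the proof. ∎
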